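\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Err}{\mathcal E}
\newcommand{\Wt}{\overline W_2}
\newcommand{\eFM}{\epsilon_{\mathrm{FM}}}
\newcommand{\eSC}{\epsilon_{\mathrm{SC}}}
\newcommand{\eD}{\epsilon_{\mathrm D}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Polynomial Wasserstein Bounds for Shortcut Models\\ at Every Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shortcut model is a single network that can generate a sample in one step or in many. Espinosa-Dice et al.\ bounded its Wasserstein error by its training and discretization errors, times a factor exponential in the Lipschitz constant $L$ of the network. We show that in every fixed dimension $d$ this factor can be replaced by the polynomial $L^{d/2+O(\sqrt d)}$, at a cost logarithmic in the errors. The data distribution needs only a finite second moment, and its drift need not be Lipschitz. The bound holds at every step size for the truncated 2-Wasserstein distance, and hence for $W_2$ when outputs are clipped to a bounded convex action space. For a fixed number of steps, a bound of the same form holds for $W_2$ without clipping, whenever it is below one. We also prove that degree $d/2$ is necessary at every step size, so the optimal degree is $(\frac12+o(1))d$ as $d\to\infty$.
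\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a policy is learned from logged data and has to stay near the behavior that produced the data. The algorithm SORL of Espinosa-Dice et al.~\cite{sorl} represents the policy by a shortcut model \cite{frans} and regularizes it with two losses, \emph{flow matching} and \emph{self-consistency}. Their main theorem justifies this choice: at every step size, the two losses control the Wasserstein distance to the data.

The constant in that theorem is $e^{3L/2}/L$, where $L$ is the Lipschitz constant of the model. To certify even constant accuracy, it asks for exponentially small losses and exponentially many discretization steps. This matters because a model needs a large Lipschitz constant to represent sharp or well-separated modes.

The exponential comes from distribution shift. The losses are measured on the exact marginals, while the sampler calls the network at its own inexact iterates. Gr\"onwall's inequality allows every call to land where the network is worst. However, the set where the network is bad has small volume. In a space of fixed dimension, such as the action space of a robot, there is a limit to how much mass small errors can steer into a small set. We determine this limit to leading order in the exponent. Our contributions are as follows.
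\begin{enumerate}
\item \textbf{The amplification of the training errors is polynomial in $L$, of degree $d/2+O(\sqrt d)$.} This holds for every step size after truncation or clipping, and for any fixed number of steps without clipping.
\item \textbf{The hypotheses are weaker than in \cite{sorl}.} We keep their assumptions on the model and drop their regularity assumption on the true drift.
\item \textbf{The leading term $d/2$ is optimal at every step size}, including one-step inference, already for a Gaussian target. We also show that for many-step inference, truncation or clipping cannot be avoided.
\end{enumerate}

\section{Background}

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letter $C$ denotes an absolute constant, and $c_d,C_d$ denote positive constants depending only on $d$. All may change between occurrences. The truncated Wasserstein distance is
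\[
\Wt(p,p')^2=\inf\big\{\EE\min(|U-U'|,1)^2:\ U\sim p,\ U'\sim p'\big\}\le W_2(p,p')^2 .
\]

\paragraph{Flow Matching.} Let $X\sim p^\star$ be a random vector in $\RR^d$ with $\EE|X|^2<\infty$, and let $\xi\sim\gamma=\mathcal N(0,I_d)$ be independent of it. Flow matching \cite{lipman,liu} uses the interpolant $\bar z_t=tX+(1-t)\xi$, with law $p_t$, and the drift $v_t(z)=\EE[X-\xi\mid\bar z_t=z]$. The ODE $\dot z_t=v_t(z_t)$ has the same marginals $p_t$.

\paragraph{Shortcut Models.} Fix a power of two $M\ge2$. A \emph{step size} is a number $h\in\{1,\frac12,\frac14,\dots,\frac1M\}$. A shortcut model $s$ assigns to each dyadic interval $I=[t,t+h]\subseteq[0,1]$ the map
\[
S_I(z)=z+h\,s(z,t,h).
\]
We write $I^-$ and $I^+$ for the left and right halves of $I$. The sampler with step size $h$ applies the maps $S_I$ with $|I|=h$, from left to right, to a draw from $\gamma$. Its output law is $\hat p^{(h)}$.

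\section{Theoretical Analysis: Polynomial Regularization}

As in \cite{sorl}, we suppress the state, so $p^\star$ is the action distribution of the behavior policy. Our constants do not depend on $p^\star$, and the results can be applied state by state. We ask:
\begin{center}
\emph{Do polynomially small losses keep a shortcut policy close to the data?}
\end{center}

\begin{assum}[Lipschitz Model With Small Losses]\label{as}
For every dyadic interval $I=[t,t+h]$ with $h\ge1/M$, the map $s(\cdot,t,h)$ is $L$-Lipschitz, and
\begin{itemize}
\item $\|s(\cdot,t,h)-v_t\|_{L^2(p_t)}\le\eFM$ if $h=1/M$;
\item $\|S_I-S_{I^+}\circ S_{I^-}\|_{L^2(p_t)}\le h\,\eSC$ if $h\ge 2/M$.
\end{itemize}
\end{assum}

These are the hypotheses on the model in \cite{sorl}.\footnote{The second half-step starts at the midpoint of $I$, as in the algorithm and the proofs of \cite{sorl}.} There it is also assumed that $L<M$ and that $v$ is $L_v$-Lipschitz with a moment bound $M_v$. The conclusion is
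\begin{equation}\label{eq:old}
W_2(\hat p^{(h)},p^\star)\le\frac{e^{3L/2}}{L}\Big(\frac{eL_v(M_v+1)}{M}+\eFM+\eSC\log_2M\Big).
\end{equation}
To state our bound, put $\bar L=\max(L,d,2)$ and
\[
\Err=\frac{(\log_2M)^2}{M}+\eFM+\eSC\log_2M,\qquad \ell=\log(e+1/\Err).
\]

\begin{theorem}[Polynomial Regularization]\label{thm:main}
There is an absolute constant $C$ such that the following holds with
\[
\Gamma=(C\bar L\log\bar L)^{d/2}\,\bar L^{C\sqrt d}.
\]
Let $p^\star$ have a finite second moment, let Assumption~\ref{as} hold, and let $h$ be any step size.
\begin{enumerate}
\item[(a)] $\Wt(\hat p^{(h)},p^\star)\le\Gamma\,\Err\,\ell^{3/2}$.
\item[(b)] If $p^\star$ is supported in a compact convex set $\mathcal A$, and $\Pi$ is the projection onto $\mathcal A$, then
\[
W_2(\Pi_\#\hat p^{(h)},p^\star)\le\max(1,\operatorname{diam}\mathcal A)\;\Gamma\,\Err\,\ell^{3/2}.
\]
\item[(c)] $\min\{1,W_2(\hat p^{(h)},p^\star)\}\le(1+Lh)^{1/h}\;\Gamma\,\Err\,\ell^{2}$.
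\end{enumerate}
\end{theorem}

\paragraph{Dependence on the Lipschitz Constant.} In fixed dimension, $\Gamma$ is polynomial in $L$. Polynomially many discretization steps and polynomially small losses therefore certify a clipped policy under all inference budgets at once. The $h$-dependent form of \eqref{eq:old} in \cite{sorl} has the factor $((1+Lh)^{1/h}-1)e^{Lh/2}/L$, and part (c) replaces $e^{Lh/2}$ by a polynomial. If one keeps the products in the recursion of \cite{sorl} instead of bounding them by exponentials, one gets $e^{\Theta(\log^2L)}$ at $h=1$, which is still superpolynomial.

\paragraph{Discretization Error.} The first term of $\Err$ requires no regularity of $v$. The proof also works with this term replaced by $1/M+\eD$, where $\eD$ is the sum of the local Euler errors of the exact flow; see \eqref{eq:eD}. The first term in \eqref{eq:old} is a bound on $\eD$, so it can be used here whenever it is available.

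\paragraph{The Role of Self-Consistency.} In \cite{sorl}, self-consistency only passes accuracy from small steps to large ones. Our proof also uses it in the other direction. Large steps that are Lipschitz and consistent force most trajectories of the \emph{true} flow to have polynomially bounded Jacobians. This in turn stabilizes every sampler, including the finest one.

\section{Theoretical Analysis: Lower Bounds}

The next theorem concerns the degree of $\Gamma$ and the extra factor in Theorem~\ref{thm:main}(c).

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $p^\star=\gamma$. Call a model \emph{admissible} if it satisfies Assumption~\ref{as} with $\eFM=3\sqrt d/M$ and $\eSC=1/M$.
\begin{enumerate}
\item[(a)] Fix $d\ge1$ and $\alpha>0$. For all sufficiently large $L$, every power of two $M\ge L^d$, and every step size $h$, some admissible model has
\[
\Wt(\hat p^{(h)},p^\star)\ge L^{d/2-\alpha}/M .
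\]
\item[(b)] For every $d\ge 1$, $L\ge5$, $M$, and step size $h$, some admissible model has
\[
W_2(\hat p^{(h)},p^\star)\ge\frac{(1+Lh/2)^{1/h}-1}{L^2M}.
\]
\end{enumerate}
\end{theorem}

\paragraph{The Optimal Degree.} Take $M<2L^d$ in part (a). Then $\Err\ell^2\le C_d(\log L)^4/M$. So Theorem~\ref{thm:main}(a) fails with any power of $L$ below $d/2$, at every step size, even if further powers of $\ell$ are allowed. The optimal degree lies between $d/2$ and $d/2+C\sqrt d$. In particular, no polynomial bound is dimension-free.

\paragraph{The Need for Truncation.} Take $h=1/M$ and $M\asymp e^{L/2}$ in part (b). Then $\Err$ is exponentially small in $L$, while $W_2\gtrsim L^{-2}$. So no polynomial bound for the untruncated distance holds uniformly in $h$, even when $d=1$.

\section{Related Work}

\paragraph{Shortcut Models and Flow Maps.} The closest result is \eqref{eq:old}, and we reuse its recursion on time scales below $1/L$. Boffi et al.~\cite{boffi} prove Wasserstein bounds for Lagrangian and Eulerian self-distillation, also exponential in the Lipschitz constant. They give no such bound for the progressive objective, which includes shortcut models. Groom et al.~\cite{groom} avoid a Lipschitz factor for one-step shortcut critics by using the quantile coupling, whose paths are straight. Wang et al.~\cite{wang} give finite-sample guarantees for MeanFlow, in the same rescaled coordinates that we use.

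\paragraph{Stability of Deterministic Samplers.} The standard Wasserstein bound for flow matching has a Gr\"onwall factor, which can be controlled for regular targets \cite{benton,steph}. Other analyses avoid this factor by adding a stochastic corrector \cite{chen}, by assuming accurate Jacobians \cite{li}, or by bounding higher derivatives of the network \cite{huang}. We use none of these. Zhou~\cite{zhou} shows that errors in remote tails can destroy Wasserstein convergence, and that projecting the denoiser prevents this. Theorem~\ref{thm:lower}(b) is a simple Lipschitz instance of that tail mechanism.

\paragraph{Proof Techniques.} Deducing contraction of a heat-flow map from the sign of a Hessian goes back to Kim and Milman~\cite{km}. Distribution-free bounds on the derivatives and acceleration of the exact flow, obtained from posterior moments of the noise, are developed in much sharper form by Gao and Jiao~\cite{gao} and in the work they cite. We claim no novelty for the crude versions in Lemmas~\ref{lem:euler}(b) and~\ref{lem:reg}. Averaging over balls to compare flows is in the spirit of Crippa and De Lellis~\cite{cdl}. Our large-step lower bound borrows two classical devices: covering space by shifted families of cubes, as in Kolmogorov's superposition theorem, and fragmenting a map with a partition of unity. The new arguments are Lemmas~\ref{lem:stable} and~\ref{lem:unstable} and the constructions for Theorem~\ref{thm:lower}(a).

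\section{Discussion}

In fixed dimension, the exponential factor in the guarantee for shortcut models is needed only for rare, very large outputs of many-step samplers. Once these are truncated or clipped, the amplification is polynomial, and its degree is about half the dimension. We do not know whether the $O(\sqrt d)$ term in the degree is necessary. It enters when we balance the growth of lengths against the growth of volumes along the true flow.

\appendix

\section{Limitations}

Our bound depends on $d$ and has logarithmic factors in $\Err$. The bound \eqref{eq:old} can therefore be smaller when $d$ is large relative to $L$, or when the errors are doubly exponentially small in $L$. We have not optimized constants, and we claim no numerical gain at the small values of $M$ used in practice. The lower bounds use a Gaussian target, so they do not address the clipped statement in Theorem~\ref{thm:main}(b). They concern worst-case Lipschitz models, which training need not produce.

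\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $N$ be the least power of two with $N\ge32\bar L$. We may assume $\Gamma\ge N$, so parts (a) and (c) are trivial if $\Err\ge1/N$. Part (b) will follow from (a). In Lemmas~\ref{lem:euler}--\ref{lem:unstable} we therefore assume $\Err<1/N$, which gives $M>N$ and $\eFM<1$.

\paragraph{Proof Sketch.} We couple the sampler to an exact trajectory. In suitable coordinates the exact flow is a contraction backward in time, so errors that are pulled back along it simply add. If the trajectory has a moderate Jacobian, a volume count shows that the sampler is always near a point where the network is accurate. We then show that trajectories with a large Jacobian are rare.

\paragraph{The Exact Flow.} Put $\tau=t/(1-t)$. Then $\bar z_t/(1-t)=\xi+\tau X$ has a smooth positive density $q(\tau,\cdot)$. Given $\xi+\tau X=y$, the law of $X$ is proportional to $e^{\tau y\cdot x-\tau^2|x|^2/2}p^\star(dx)$. Write
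\[
\mu_\tau(y)=\EE[X\mid y],\qquad\bar\xi=\EE[\xi\mid y]=y-\tau\mu_\tau(y),\qquad\tilde X=X-\mu_\tau(y),\qquad\tilde\xi=\xi-\bar\xi=-\tau\tilde X .
\]
In the variable $y(\tau)=z_t/(1-t)$, the flow ODE reads $dy/d\tau=\mu_\tau(y)$. Differentiating the posterior gives
\begin{equation}\label{eq:der}
\nabla\mu_\tau(y)=\tau\,\EE[\tilde X\tilde X^\top\mid y]\succeq0,\qquad\nabla^2\mu_\tau(y)=\tau^2\,\EE[\tilde X^{\otimes3}\mid y].
\end{equation}
Two uses of Jensen's inequality give
\[
e^{|\bar\xi|^2/2}\le\EE[e^{|\xi|^2/2}\mid y]=\big(\EE e^{-|y-\tau X|^2/2}\big)^{-1}\le e^{\EE|y-\tau X|^2/2},
\]
so $\mu_\tau$ has linear growth, locally uniformly in $\tau>0$. The ODE thus defines diffeomorphisms of $\RR^d$ between positive values of $\tau$. They transport the densities $q(\tau,\cdot)$, because $\partial_\tau q+\nabla\cdot(q\mu_\tau)=0$.

This gives a random trajectory $z_t\sim p_t$ for $0<t<1$, determined by its value at any one such time. Since $\|\dot z_t\|_2\le\|X-\xi\|_2$, it has limits $z_0\sim\gamma$ and $z_1\sim p^\star$, almost surely and in $L^2$. By \eqref{eq:der}, $\mu_\tau$ is monotone, so
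\begin{equation}\label{eq:exp}
|y(\tau)-y'(\tau)|\ \text{ is nondecreasing on }[0,\infty)\text{ for any two trajectories }y,y'.
\end{equation}

Let $G$ be $|\xi|$, or $|\xi|+2|\bar\xi|$ at any fixed time. By convexity, $\EE e^{G^2/36}\le\EE e^{|\xi|^2/4}=2^{d/2}$. Hence
\begin{equation}\label{eq:G}
\|G\|_6\le C\sqrt d,\qquad\big\|G^3\,\mathbf 1\{G^2>C(d+\log(1/\eta))\}\big\|_2\le\eta\quad(0<\eta<1).
\end{equation}

\paragraph{(1) Discretization Error.} We first remove the hypotheses on the drift. Define
\begin{equation}\label{eq:eD}
\eD=\sum_{t\in\{0,1/M,\dots,1-1/M\}}\big\|z_{t+1/M}-z_t-v_t(z_t)/M\big\|_2 .
\end{equation}

\begin{lemma}[Target Tails and Euler Error]\label{lem:euler}
(a) There is $c\in\RR^d$ such that $|X-c|\le NG+H$, where $G$ is as in \eqref{eq:G} and $H\ge0$ satisfies $\|H\|_2\le2\eFM$.
(b) $\eD\le N^C(\log_2M)^2/M$.
\end{lemma}

\paragraph{(2) Reduction to $N$ Blocks.} We now measure time in units of $1/N$. A \emph{node} is a dyadic subinterval $I=[a,b]$ of $[0,N]$ with integer endpoints, and a \emph{leaf} is a node of length one. There are fewer than $2N$ nodes. Let $\Phi_I=S_{I/N}$, with one exception: if $h<1/N$ and $I$ is a leaf, then $\Phi_I$ is the composition of the steps of size $h$ across $I/N$.

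Put $\sigma_j=1-j/N$ for $j<N$ and $\sigma_N=1$, and define
\[
y_j=z_{j/N}/\sigma_j,\qquad\Psi_I(y)=\Phi_I(\sigma_ay)/\sigma_b .
\]
The sampler is the composition of the maps $\Psi_I$ over a partition of $[0,N]$ into nodes.

For $1\le i,j\le N-1$, let $q_j$ be the density of $y_j$, let $F_{i,j}$ be the exact flow map taking $y_i$ to $y_j$, and let $J_{i,j}=\nabla F_{i,j}(y_i)$. For $i\le j$, \eqref{eq:exp} and a change of variables give
\begin{equation}\label{eq:J}
\Lip F_{j,i}\le1,\qquad q_i(y_i)/q_j(y_j)=\det J_{i,j}\ge1 .
\end{equation}
In particular $\|J_{i,j}^{-1}\|\le1$, so $\|J_{i,j}\|$ can only grow when $[i,j]$ is enlarged.

The \emph{residual} of a non-leaf is $D_I=\Psi_I-\Psi_{I^+}\circ\Psi_{I^-}$. The residual of a leaf inside $[1,N-1]$ is $D_I=\Psi_I-F_{a,b}$. Let $R$ be the largest of the random variables $|D_I(y_a)|$, over all non-leaves, and $|\Psi_I(y_a)-y_b|$, over all leaves.

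\begin{lemma}[Block Maps]\label{lem:block}
Every node has $\Lip\Psi_I\le\min(4|I|,N)$. The leaf $I=[N-1,N]$ satisfies $|\Psi_I(x)-\Psi_I(x')|\ge|x-x'|/(2N)$. Moreover, $\|R\|_2\le N^C\Err$.
\end{lemma}

\paragraph{(3) Regularity Near a Typical Trajectory.} Close to most trajectories, the density cannot drop quickly and the backward flow is almost linear.

\begin{lemma}[Regular Trajectories]\label{lem:reg}
There are a number $\kappa\in[1,N^C\ell^{3/2}]$ and a set $\Omega$ of trajectories with $\PP(\Omega^c)\le\Err^2$, on which the following hold for all $1\le i\le j\le N-1$.
\begin{enumerate}
\item[(a)] If $|x-y_j|\le1/\kappa$, then $q_j(y_j)\le5q_j(x)$ and $\|\nabla F_{j,i}(x)-J_{i,j}^{-1}\|\le\kappa|x-y_j|$.
\item[(b)] If $\|J_{i,j}\|\le\lambda$ and $|x-y_i|<1/(4\lambda^2\kappa)$, then $\|\nabla F_{i,j}(x)\|\le2\lambda$ and $|F_{i,j}(x)-y_j|\le2\lambda|x-y_i|$.
\end{enumerate}
\end{lemma}

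\paragraph{(4) Error Along Stable Trajectories.} For a node $K=[a,b]$, put $a^\circ=\max(a,1)$, $b^\circ=\min(b,N-1)$, and $J_K=J_{a^\circ,b^\circ}$. Set
\[
\Lambda=2N^6,\qquad u_0=\frac1{8\Lambda^2\kappa},\qquad\omega=6N(1+\log_2N)\le N^2 .
\]
The next lemma takes the place of Gr\"onwall's inequality. It bounds the tail of the sampling error by the tail of the residuals on the exact trajectory.

\begin{lemma}[Stable Trajectories]\label{lem:stable}
There is an absolute constant $C_0$ with the following property. Let $K=[a,b]$ be a node, and let $\Psi$ be the composition of the maps $\Psi_I$ over a partition of $K$ into nodes. For $0<u\le u_0$,
\[
\PP\big(\Omega,\ \|J_K\|\le\Lambda,\ |\Psi(y_a)-y_b|>u\big)\le\pi(u):=\omega^dN^{C_0\sqrt d}\;\PP\big(R>uN^{-C_0\sqrt d}\big).
\]
\end{lemma}

\paragraph{(5) Self-Consistency Forces Stability.} Applying Lemma~\ref{lem:stable} on every node shows that its Jacobian condition is rarely violated.

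\begin{lemma}[Unstable Trajectories Are Rare]\label{lem:unstable}
$\PP\big(\Omega,\ \|J_{[0,N]}\|>N^3\big)\le24Nd\,\big(\Err^2+\pi(u_0)\big)$.
\end{lemma}

\paragraph{Summary: Combining the Bounds.}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\hat z$ be the output of the sampler started at $z_0$, and let $\Delta=|\hat z-z_1|$. Lemma~\ref{lem:stable} with $K=[0,N]$, together with Lemmas~\ref{lem:reg} and~\ref{lem:unstable}, gives
\[
\EE\min(\Delta,1)^2\le\Err^2+24Nd\big(\Err^2+\pi(u_0)\big)+\pi(u_0)+\int_0^{u_0}2u\,\pi(u)\,du .
\]
Both the integral and $u_0^2\pi(u_0)$ are at most $\omega^dN^{3C_0\sqrt d}\,\EE R^2$. We have $1/u_0\le N^C\ell^{3/2}$ and $\|R\|_2\le N^C\Err$, so
\begin{equation}\label{eq:trunc}
\|\min(\Delta,1)\|_2\le\omega^{d/2}N^{C\sqrt d}\,\Err\,\ell^{3/2}.
\end{equation}
Since $N<64\bar L$, this proves (a).

For (b), note that $|\Pi x-z|\le\min(|x-z|,\operatorname{diam}\mathcal A)$ for all $x\in\RR^d$ and $z\in\mathcal A$.

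For (c), the sampler is a $\lambda_h$-Lipschitz function of $z_0$, where $\lambda_h=(1+Lh)^{1/h}$. Let $\hat c$ be its value at the origin, and let $c$ be as in Lemma~\ref{lem:euler}(a). Put $\rho=C\lambda_hN\sqrt{d+\ell}$ and
\[
U=(|\hat z-\hat c|-\rho)_++(|z_1-c|-\rho)_+ .
\]
By \eqref{eq:G} and Lemma~\ref{lem:euler}(a), $\|U\|_2\le(\lambda_h+N+2)\Err$. If $\|\min(\Delta,1)+U\|_2\ge1$, then this bound and \eqref{eq:trunc} show that the right side of (c) is at least one. Otherwise $\Delta+U<1$ with positive probability, which forces $|c-\hat c|\le2\rho+1$. Then $\Delta\le4\rho+1+U$ always, and so
\[
\Delta\le(4\rho+1)\min(\Delta,1)+U .
\]
Taking norms and using \eqref{eq:trunc} proves (c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:euler}}

\paragraph{Proof Sketch.} Accuracy at time $1/N$ bounds the spread of the target. We then express the acceleration of the flow as a posterior moment.

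\begin{proof}
(a) Let $t=1/N$, which is a multiple of $1/M$, and write $s=s(\cdot,t,1/M)$. The map $ts$ is $\frac12$-Lipschitz, so it has a fixed point $z^*$, and $|z-z^*|\le2|z-ts(z)|$ for all $z$. Since $tv_t(\bar z_t)=\bar z_t-\bar\xi$, we get
\[
|\bar z_t-z^*|\le2|\bar\xi|+2t\,|s(\bar z_t)-v_t(\bar z_t)| .
\]
Now use $X=N(\bar z_t-(1-t)\xi)$, and take $c=Nz^*$, $G=|\xi|+2|\bar\xi|$, and $H=2|s(\bar z_t)-v_t(\bar z_t)|$.

(b) By (a), $\varsigma:=\|X-\EE X\|_2\le CN\sqrt d$. For all $t<1$ we have $\|v_t(z_t)-\EE X\|_2\le\varsigma+\sqrt d$. So the first and last terms of \eqref{eq:eD} are each at most $2(\varsigma+\sqrt d)/M$. The other terms sum to at most $M^{-1}\int_{1/M}^{1-1/M}\|\ddot z_t\|_2\,dt$.

Along a trajectory, the $\tau$-derivative of the posterior exponent is $y\cdot X+\tau\mu_\tau\cdot X-\tau|X|^2$. This equals $\xi\cdot\tilde X$ plus a term that does not depend on $X$. Hence $d^2y/d\tau^2=\EE[\tilde X(\xi\cdot\tilde X)\mid y]$. Since $\ddot z_t=(1-t)^{-3}d^2y/d\tau^2$,
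\[
\|\ddot z_t\|_2\le(1-t)^{-3}\,\big\||\tilde X|^2|\xi|\big\|_2 .
\]
Let $G=|\xi|+2|\bar\xi|$ at time $t$, so that $|\tilde X|\le G/\tau$. For $t\ge\frac12$ this gives $\|\ddot z_t\|_2\le Cd^{3/2}/(1-t)$. For $1/M\le t\le\frac12$, put $Q=C(d+\log M)$ and use
\[
|\tilde X|^2|\xi|\le Q|\tilde X|/\tau+\tau^{-2}G^3\,\mathbf 1\{G^2>Q\}.
\]
We have $\|\tilde X\|_2\le\varsigma$ and $\tau\ge t\ge1/M$. Thus \eqref{eq:G} with $\eta=1/M$ gives $\|\ddot z_t\|_2\le8(Q\varsigma+1)/t$. Integrating both bounds and using $d\le N$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}

\paragraph{Proof Sketch.} On intervals of length $O(1/L)$, the recursion of \cite{sorl} loses only a constant factor.

\begin{proof}
If $b<N$, then $N-b$ is a positive multiple of $|I|$, so $\sigma_a/\sigma_b\le2$. If $b=N$, then $\sigma_a/\sigma_b\le1$. Also $\Lip\Phi_I\le\max(1+L|I|/N,\,e^{L/N})$. This gives the upper Lipschitz bounds.

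A step of size $g\le1/N$ multiplies distances by at least $1-Lg$, and $(1-Lg)^{1/(Ng)}\ge1-L/N\ge\frac12$. Together with $\sigma_{N-1}=1/N$, this gives the bound for the last leaf.

For a step size $g$, let $E_g$ be the sum of $\|S_{[t,t+g]}(z_t)-z_{t+g}\|_2$ over the dyadic intervals of length $g$ in $[0,1]$. The triangle inequality gives
\[
E_{1/M}\le\eD+\eFM,\qquad E_{2g}\le(1+Lg)E_g+\eSC .
\]
So $E_g\le e^{Lg}\Err_0$, where $\Err_0=\eD+\eFM+\eSC\log_2M$.

Consider a composition of steps of equal size across a dyadic interval of length at most $2/N$, started on the exact trajectory. Its $L^2$ error is at most $e^{4L/N}\Err_0\le2\Err_0$. Before division by $\sigma_b\ge1/N$, the variables defining $R$ therefore have norm at most $2\Err_0$ for leaves and $4\Err_0$ for nodes of length two. For longer nodes the norm is at most $\eSC$, by Assumption~\ref{as}. Hence $\|R\|_2\le8N^2\Err_0$, and Lemma~\ref{lem:euler}(b) applies.
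\end{proof}

\subsection{Proof of Lemma~\ref{lem:reg}}

\paragraph{Proof Sketch.} A posterior exponential moment controls $\nabla^2\mu_\tau$ near the trajectory. The backward flow is a contraction, so no exponential factor appears when we integrate this control.

\begin{proof}
Fix $\tau$ and $y$, write $\xi=y-\tau X$, and let $V=\EE[e^{|\xi|^2/4}\mid y]\ge1$. For $|u|\le1$, the posterior at $y+u$ is the posterior at $y$ reweighted by $e^{-u\cdot\xi}$. Denote its expectation by $\EE'$. Then
\[
\EE'e^{|\xi|^2/8}\le\EE\big[e^{|\xi|^2/8+|\xi|}\mid y\big]\;\EE\big[e^{|\xi|}\mid y\big]\le e^3V^2 ,
\]
so $\EE'|\xi|^3\le C(1+\log V)^{3/2}$. By \eqref{eq:der},
\[
\beta_\tau(y):=\sup_{|u|\le1}\|\nabla^2\mu_\tau(y+u)\|\le C\tau^{-1}(1+\log V)^{3/2}.
\]
Jensen's inequality also gives $|\bar\xi|\le2\sqrt{\log V}$.

On the random trajectory, $\EE V=2^{d/2}$ at each time. Hence $\|(1+\log V)^{3/2}\|_p\le C(d+p)^{3/2}$ for $p\ge1$. Let $\bar\xi_j$ be the value of $\bar\xi$ at $y_j$, and put
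\[
Z=1+\sum_{j=1}^{N-1}|\bar\xi_j|+\int_{1/(N-1)}^{N-1}\beta_\tau(y(\tau))\,d\tau .
\]
Minkowski's inequality gives $\|Z\|_p\le CN(d+p)^{3/2}$. Take $p=2\ell$, $\kappa=e\|Z\|_p$, and $\Omega=\{Z\le\kappa\}$. By Markov's inequality, $\PP(\Omega^c)\le e^{-2\ell}\le\Err^2$.

(a) With $u=x-y_j$,
\[
q_j(x)/q_j(y_j)=\EE\big[e^{-u\cdot\xi-|u|^2/2}\mid y_j\big]\ge e^{-|u||\bar\xi_j|-|u|^2/2}\ge e^{-3/2}>\tfrac15 .
\]
Let $y'$ be the trajectory through $x$ at time $j$. By \eqref{eq:exp}, it is within $|u|\le1$ of $y$ at all earlier times. The backward propagators of the linearized flow along $y$ and along $y'$ have norm at most one. Duhamel's formula therefore gives
\[
\|\nabla F_{j,i}(x)-J_{i,j}^{-1}\|\le\int\|\nabla\mu_\tau(y'(\tau))-\nabla\mu_\tau(y(\tau))\|\,d\tau\le\kappa|u| ,
\]
where the integral runs between the times $i$ and $j$.

(b) Note that $\lambda\ge1$. If $|F_{i,j}(x')-y_j|\le1/(2\lambda\kappa)$, then (a) shows that the least singular value of $\nabla F_{j,i}$ at $F_{i,j}(x')$ is at least $1/(2\lambda)$. Thus $\|\nabla F_{i,j}(x')\|\le2\lambda$. Now move $x'$ along the segment from $y_i$ to $x$. Until its image first reaches distance $1/(2\lambda\kappa)$ from $y_j$, the image travels at most $2\lambda|x-y_i|<1/(2\lambda\kappa)$. So it never reaches that distance, and both claims follow.
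\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}

\paragraph{Proof Sketch.} There are three steps.
\begin{enumerate}
\item Cut the trajectory into $O(\sqrt d)$ stages, in each of which volume grows by at most $N^{O(\sqrt d)}$. Surround it with a tube that is widened at each new stage.
\item Show that the sampler stays in the tube if the residuals are large only on a small part of it.
\item Bound the probability of the contrary by Fubini's theorem.
\end{enumerate}

\begin{proof}
Set
\[
m=\lceil\sqrt d\,\rceil,\qquad\varrho=\Lambda^{d/m},\qquad A=8N^2\Lambda\omega,\qquad\theta_k=uA^{k-m-3}\quad(0\le k\le m+2).
\]

\emph{Step 1: stages and tubes.} Fix a trajectory in $\Omega$ with $\|J_K\|\le\Lambda$. For $a^\circ\le j\le b^\circ$, the number $\det J_{a^\circ,j}$ lies in $[1,\Lambda^d]$ and is nondecreasing in $j$. Define the \emph{stage} of $j$ by
\[
k(j)=1+\lfloor\log_\varrho\det J_{a^\circ,j}\rfloor\in\{1,\dots,m+1\}.
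\]
Put $k(0)=0$ if $a=0$, and $k(N)=m+2$ if $b=N$. Let $i(j)$ be the first time in $K$ with the same stage as $j$. With the convention $F_{j,j}=\id$, define
\[
\phi_j(x)=|F_{j,i(j)}(x)-y_{i(j)}|/\theta_{k(j)},\qquad\mathcal T_j=\{x:\phi_j(x)\le\omega\}.
\]
By \eqref{eq:J}, $\phi_j$ is $(1/\theta_{k(j)})$-Lipschitz. It vanishes at $y_j$, and it is preserved by the exact flow within a stage. Since $\omega\theta_{k(j)}<u_0$ and $\|J_{i(j),j}\|\le\Lambda$, Lemma~\ref{lem:reg}(b) gives
\begin{equation}\label{eq:tube}
|x-y_j|\le2\Lambda\omega\,\theta_{k(j)}\le u\qquad(x\in\mathcal T_j).
\end{equation}
For $j\in\{0,N\}$ the set $\mathcal T_j$ is a ball, and \eqref{eq:tube} is immediate. For the other $j$, combining \eqref{eq:J}, \eqref{eq:tube} and Lemma~\ref{lem:reg}(a) gives
\begin{equation}\label{eq:dens}
q_{i(j)}(y_{i(j)})\le\varrho\,q_j(y_j)\le5\varrho\,q_j(x)\qquad(x\in\mathcal T_j).
\end{equation}

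Call a node $I=[j,j']\subseteq K$ \emph{inner} if $k(j)=k(j')$, and \emph{crossing} otherwise. Inner nodes lie inside $[1,N-1]$. Write $B_r$ for a ball of radius $r$. Call the trajectory \emph{good} if $R\le\theta_0$ and every inner node satisfies
\begin{equation}\label{eq:good}
\vol\big(\mathcal T_j\cap\{|D_I|>\theta_0\}\big)<\vol\big(B_{\theta_{k(j)}}\big).
\end{equation}

\emph{Step 2: good trajectories have error at most $u$.} Let $\omega_I=6|I|(1+\log_2|I|)$. Then $\omega_I=6$ for a leaf, and $\omega_I=\omega_{I^-}+\omega_{I^+}+6|I|$ otherwise. We claim that on a good trajectory, every node $I=[j,j']\subseteq K$ satisfies
\begin{equation}\label{eq:ind}
\phi_j(x)+\omega_I\le\omega\quad\Longrightarrow\quad\phi_{j'}(\Psi_I(x))\le\phi_j(x)+\omega_I .
\end{equation}
We use induction on $|I|$. Write $k=k(j)$.

Suppose $I$ is inner. The ball of radius $\theta_k$ about $x$ lies in $\mathcal T_j$. By \eqref{eq:good}, it contains a point $x'$ with $|D_I(x')|\le\theta_0$. Put $x''=\Psi_I(x')-D_I(x')$. Then
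\[
\phi_j(x')\le\phi_j(x)+1,\qquad|\Psi_I(x)-x''|\le(4|I|+1)\theta_k .
\]
If $I$ is a leaf, then $x''=F_{j,j'}(x')$, and $\phi_{j'}(x'')=\phi_j(x')$. Otherwise $x''=\Psi_{I^+}(\Psi_{I^-}(x'))$, and two uses of the induction hypothesis give $\phi_{j'}(x'')\le\phi_j(x')+\omega_{I^-}+\omega_{I^+}$. In both cases \eqref{eq:ind} follows from $4|I|+2\le6|I|$.

Suppose $I$ is crossing, so that $\theta_{k(j')}\ge A\theta_k$. If $I$ is a leaf, then \eqref{eq:tube} gives
\[
|\Psi_I(x)-y_{j'}|\le4|x-y_j|+R\le8\Lambda\omega\theta_k+\theta_0\le\theta_{k(j')} ,
\]
so $\phi_{j'}(\Psi_I(x))\le1$. If $I$ is not a leaf, then $\Lip D_I\le2N^2$, and
\[
|D_I(x)|\le2N^2|x-y_j|+R\le4N^2\Lambda\omega\theta_k+\theta_0\le\theta_{k(j')} .
\]
Applying the induction hypothesis to $I^-$ and then to $I^+$ gives $\phi_{j'}(\Psi_I(x))\le\phi_j(x)+\omega_{I^-}+\omega_{I^+}+1$. This proves \eqref{eq:ind}.

Over any partition of $K$, the weights $\omega_I$ sum to at most $\omega$. Starting from $\phi_a(y_a)=0$, we get $\Psi(y_a)\in\mathcal T_b$. By \eqref{eq:tube}, $|\Psi(y_a)-y_b|\le u$.

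\emph{Step 3: most trajectories are good.} Fix a node $I=[j,j']\subseteq[a^\circ,b^\circ]$, a time $i\in[a^\circ,j]$, and $k\in\{1,\dots,m+1\}$. Let $\mathcal H\subseteq\RR^d$ be the set of values of $y_i$ whose trajectory lies in $\Omega$ and has $\|J_K\|\le\Lambda$, $i(j)=i$, and $k(j)=k(j')=k$. By Markov's inequality, the probability that $y_i\in\mathcal H$ and \eqref{eq:good} fails is at most
\[
\frac1{\vol(B_{\theta_k})}\int_{\mathcal H}\int_{\RR^d}q_i(y)\,\mathbf 1\{|F_{j,i}(x)-y|\le\omega\theta_k\}\,\mathbf 1\{|D_I(x)|>\theta_0\}\,dx\,dy .
\]
By \eqref{eq:dens}, we may replace $q_i(y)$ by $5\varrho\,q_j(x)$. For fixed $x$, the variable $y$ ranges within a ball of radius $\omega\theta_k$. The expression is therefore at most
\[
5\varrho\,\omega^d\,\PP(|D_I(y_j)|>\theta_0)\le5\varrho\,\omega^d\,\PP(R>\theta_0).
\]
There are at most $2N^2(m+1)$ triples $(I,i,k)$. So the probability in the lemma is at most
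\[
\big(1+10N^2(m+1)\varrho\,\omega^d\big)\,\PP\big(R>uA^{-m-3}\big).
\]
Finally, $\varrho\le\Lambda^{\sqrt d}$ and $A\le16N^{10}$, which gives the stated form.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:unstable}}

\paragraph{Proof Sketch.} Take a smallest node on which the Jacobian is large. Its two halves have small Jacobians, so Lemma~\ref{lem:stable} still applies on it. But a Lipschitz map cannot follow a flow with a large Jacobian in all directions.

\begin{proof}
For a node $K=[a,b]$, define the set of trajectories
\[
\mathcal B_K=\{R>u_0\}\cup\big\{\|J_K\|\le\Lambda,\ |\Psi_K(y_a)-y_b|>u_0\big\}.
\]
By Lemmas~\ref{lem:reg} and~\ref{lem:stable}, $\PP(\mathcal B_K)\le\Err^2+2\pi(u_0)$.

Let $e_1,\dots,e_d$ be the standard basis. Put $y^{(0)}=y$, and for $1\le l\le d$ let $y^{(l)}$ be the trajectory through $y_{a^\circ}+u_0e_l$ at time $a^\circ$. Translations preserve null sets, so almost surely all these trajectories have endpoints. The density bound in Lemma~\ref{lem:reg}(a) gives
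\[
\PP\big(y\in\Omega,\ y^{(l)}\in\mathcal B_K\big)\le5\,\PP(\mathcal B_K).
\]
By a union bound over $K$ and $l$, it suffices to prove the following claim: if $y\in\Omega$ and $\|J_{[0,N]}\|>N^3$, then $y^{(l)}\in\mathcal B_K$ for some node $K$ and some $0\le l\le d$.

Choose a minimal node $K$ with $\|J_K\|>N^3$, and suppose that no $y^{(l)}$ lies in $\mathcal B_K$. We first check that
\begin{equation}\label{eq:acc}
|\Psi_K(y^{(l)}_a)-y^{(l)}_b|\le u_0\qquad(0\le l\le d).
\end{equation}
If $K$ is a leaf, this holds because $R\le u_0$ on each $y^{(l)}$. Otherwise $J_K=J_{K^+}J_{K^-}$, and minimality gives $\|J_K\|\le N^6$. By Lemma~\ref{lem:reg}(b), the corresponding Jacobian of each $y^{(l)}$ has norm at most $2N^6=\Lambda$. So \eqref{eq:acc} follows from $y^{(l)}\notin\mathcal B_K$.

Fix $l\ge1$ and put $\delta_j=y^{(l)}_j-y_j$. By \eqref{eq:exp}, $|\delta_a|\le|\delta_{a^\circ}|=u_0$. By \eqref{eq:acc} and Lemma~\ref{lem:block}, $|\delta_b|\le(N+2)u_0$. If $b=N$, the bound for the last leaf and $R\le u_0$ give $|\delta_{N-1}|\le2N(N+4)u_0$. In all cases $|\delta_{b^\circ}|\le4N^2u_0\le1/\kappa$. Lemma~\ref{lem:reg}(a) now yields
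\[
|u_0e_l-J_K^{-1}\delta_{b^\circ}|\le\kappa|\delta_{b^\circ}|^2\le u_0/N .
\]
Choose a unit vector $w$ with $|(J_K^{-1})^\top w|=1/\|J_K\|<N^{-3}$. Taking the inner product with $w$ gives $|w_l|\le5/N$. This holds for every $l$, so $1\le25d/N^2$, which contradicts $N\ge32d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Proof Sketch.} For part (a), small errors first gather mass into tiny cubes. A larger error supported on those cubes is almost invisible to the loss, and it gathers the mass at a larger scale. We repeat this. For large steps we must also keep every dyadic composition Lipschitz. Part (b) hides an expanding map in the Gaussian tail. Notation in this subsection is independent of the preceding proofs.

\paragraph{Normalization.} For $p^\star=\gamma$, the exact flow is $z_t=\sigma(t)z_0$, where $\sigma(t)=\sqrt{t^2+(1-t)^2}$. We have $2^{-1/2}\le\sigma\le1$, $|\sigma'|\le1$, and $\sigma''=\sigma^{-3}\le2\sqrt2$. Given maps $T_I$ for the dyadic intervals $I=[t,t']$ with $|I|\ge1/M$, define a model by
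\[
S_I(z)=\sigma(t')\,T_I(z/\sigma(t)).
\]
Its sampler is the composition of the $T_I$ with $|I|=h$. Suppose that for every $I$,
\begin{equation}\label{eq:adm}
\Lip(T_I-\id)\le L|I|/2,\qquad\|T_I-T_{I^+}\circ T_{I^-}\|_{L^2(\gamma)}\le|I|/M ,
\end{equation}
where $T_{I^\pm}=\id$ if $|I|=1/M$. Then the model is admissible for $L\ge5$. Indeed, $\Lip s\le\sqrt2(1+L/2)\le L$. The self-consistency error is at most $1/M$, and the flow matching error is at most $(\sqrt{2d}+1)/M$. In the constructions below, every $T_I$ that is not specified is the identity.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
For $0<r\le1$ and $0<\eta\le\frac12$, let
\[
Q(r,\eta)=\{x:\ \dist(x_i,r(\ZZ+\tfrac12))\le\eta r\text{ for all }i\}.
\]
The standard normal density $\varphi$ is unimodal, so $|\sum_{k\in\ZZ}r\varphi(x+kr)-1|\le r\varphi(0)<\frac12$. Hence an $r$-periodic subset of $\RR$ has Gaussian measure within a factor two of its relative length. In particular,
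\[
\eta^d\le\gamma(Q(r,\eta))\le(4\eta)^d ,
\]
and the same holds for translates. For $r,r'\le1$ it follows that
\begin{equation}\label{eq:det}
T\big(Q(r',\tfrac13)\big)\subseteq Q(r,\tfrac1{48})\quad\Longrightarrow\quad\Wt(T_\#\gamma,\gamma)\ge c_d\,r .
\end{equation}
Indeed, $\gamma(Q(r,\frac1{24}))\le6^{-d}$, so every coupling moves mass $3^{-d}-6^{-d}$ by at least $r/48$.

Let $f$ be the $1$-periodic function equal to $2x$ on $[-\frac16,\frac16]$ and to $\frac12-x$ on $[\frac16,\frac56]$. Put $f_r(x)=(rf(x_i/r))_{i\le d}$. Then $\Lip f_r\le2$ and $|f_r|\le\sqrt d\,r/3$. For $0\le\vartheta\le1$, the map $\id+\vartheta f_r$ shrinks each cube of $Q(r,\frac13)$ about its center by the factor $1-\vartheta$.

Let $n$ be the power of two in $[d\log_2L,\,2d\log_2L)$, and let $\nu=n\log L$. Throughout, $L$ is large in terms of $d$ and $\alpha$. All the scales $r$ used below are at most $L^{d/2}/M\le1$.

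\medskip\noindent\emph{Case 1: $h\le1/\nu$.} Put
\[
k_*=\lfloor\tfrac d2\log_2(L/\nu)\rfloor<n,\qquad r_k=2^kr_0,\qquad r_0=\frac{c_d}{\nu M},\qquad w_k=\frac{2\sqrt d\,\nu r_k}{L}.
\]
For $0\le k\le k_*$, \emph{round} $k$ is the time interval $[k/n,(k+1)/n]$. It contains an even number of steps. Start with the set $\mathcal X_0=Q(r_0,\frac13)$. For a step $I=[t,t+h]$ in round $k$, define recursively
\[
\chi_I(x)=\big(1-\dist(x,\mathcal X_t)/w_k\big)_+,\qquad T_I=\id+\nu h\,\chi_If_{r_k},\qquad\mathcal X_{t+h}=T_I(\mathcal X_t).
\]
Then $\Lip(T_I-\id)\le2\nu h+Lh/6\le Lh/2$.

We have $\chi_I=1$ on $\mathcal X_t$, and $(1-\nu h)^{1/(nh)}\le1/L$. So if round $k$ begins with $\mathcal X_t\subseteq Q(r_k,\frac13)$, it ends with $\mathcal X_t\subseteq Q(r_k,1/L)$. Each point of $r_k(\ZZ+\frac12)$ is at distance $r_{k+1}/4$ from $r_{k+1}(\ZZ+\frac12)$. Hence $Q(r_k,1/L)\subseteq Q(r_{k+1},\frac13)$, and these inclusions hold in every round.

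During a round $k\ge1$, the set $\mathcal X_t$ lies in the image of $Q(r_{k-1},1/L)$ under a shrinking of the cubes of $Q(r_k,\frac13)$. Each coordinate is thus confined to an $r_k$-periodic set with two intervals per period, each of length at most $r_k/L$. Therefore $\gamma(\chi_I\ne0)\le C_d(\nu/L)^d$. In every round, including round $0$, we conclude that
\[
r_k\,\gamma(\chi_I\ne0)^{1/2}\le C_d\,r_0 .
\]

The only nonzero residuals in \eqref{eq:adm} occur at lengths $h$ and $2h$. In round $k$, each is bounded pointwise by $\sqrt d\,\nu hr_k$ and vanishes outside at most two of the sets $\{\chi_I\ne0\}$. Its norm is therefore at most $C_d\nu hr_0$. This is at most $h/M$ if the constant in $r_0$ is small enough. So the model is admissible, and \eqref{eq:det} gives
\[
\Wt(\hat p^{(h)},\gamma)\ge c_d\,r_{k_*}\ge\frac{c_d\,(L/\nu)^{d/2}}{\nu M}\ge\frac{L^{d/2-\alpha}}M .
\]

\medskip\noindent\emph{Case 2: $h>1/\nu$.} Put $\delta=\min(\alpha,1)/(4d)$, $\lambda=L^{1-\delta}/2$, and $\zeta=L^{-\delta}/M$. Define classes of maps by $\mathcal C_0=\{\id\}$ and
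\[
\mathcal C_{j+1}=\big\{T:\ \Lip(T-\id)\le\lambda,\ \ \|T-T_+\circ T_-\|_{L^2(\gamma)}\le\zeta\text{ for some }T_\pm\in\mathcal C_j\big\}.
\]
These classes increase with $j$.

If $T\in\mathcal C_j$ and $2^{-j}h\ge L^{-\delta}$, then $T$ is the sampler of an admissible model. To see this, assign $T$ to $[0,h]$ and to all its dyadic ancestors. Assign $T_-$ and $T_+$ to the two halves of $[0,h]$, and continue for $j$ levels. Every interval involved has length at least $L^{-\delta}\ge1/M$, so \eqref{eq:adm} holds. It remains to find a map in $\mathcal C_j$, with $j$ small, that distorts $\gamma$ enough.

Set
\[
q=\lfloor(1-3\delta)\log_2L\rfloor,\quad n'=\lceil d/\delta\rceil,\quad b=2^{qd/(2n')}\le L^\delta,\quad r_0=\frac{\zeta}{2^{d/2}\sqrt d},\quad r_*=b^{n'}r_0=2^{qd/2}r_0 .
\]
Let $\mathcal P(r,j)$ be the statement that $\id+g\in\mathcal C_j$ for every $1$-Lipschitz map $g$ with $\sup|g|\le\sqrt d\,r$. Then $\mathcal P(r_0,1)$ holds, with $T_\pm=\id$.

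Assume $\mathcal P(r,j)$, and let $P_r=\id+f_r/2$. This map acts on each coordinate with slopes $\frac12$ and $2$. So $P_r$, its inverse, and their conjugates by translations all lie in $\mathcal C_j$. Their first $q$ iterates are $2^q$-Lipschitz. By repeatedly splitting the exponent in half, we find that $P_r^{\pm q}$ and their conjugates lie in $\mathcal C_{j'}$, where $j'=j+\lceil\log_2q\rceil$. Also
\[
P_r^q\big(Q(r,\tfrac13)\big)=Q(r,2^{-q}/3).
\]
We claim that
\begin{equation}\label{eq:boot}
\mathcal P(r,j)\ \text{ and }\ br\le r_*\quad\Longrightarrow\quad\mathcal P(br,\,j'+2^{d+1}).
\end{equation}

Let $Q_1,\dots,Q_{2^d}$ be the translates of $Q(r,\frac13)$ by the vectors in $\{0,r/2\}^d$, and let $E_l$ be the corresponding conjugate of $P_r^q$. There is a partition of unity $(\chi_l)$ with $\chi_l=0$ off $Q_l$ and $\Lip\chi_l\le C_d/r$. In one dimension, take the piecewise linear function that is $0$ within $r/6$ of $r\ZZ$ and $1$ within $r/6$ of $r(\ZZ+\frac12)$, together with its complement. In general, take products.

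Given a $1$-Lipschitz map $g$ with $\sup|g|\le\sqrt d\,br$, put
\[
U_l=\id+(\chi_1+\dots+\chi_l)\,g ,
\]
so that $U_0=\id$ and $U_{2^d}=\id+g$. Both $U_l$ and $U_l\circ E_l^{-1}$ have Lipschitz constant at most $C_d\,b\,2^q\le C_dL^{1-2\delta}\le\lambda-1$. The difference
\[
U_l\circ E_l^{-1}-U_{l-1}\circ E_l^{-1}=(\chi_lg)\circ E_l^{-1}
\]
vanishes off $E_l(Q_l)$, a set of Gaussian measure at most $2^{(1-q)d}$. Its $L^2(\gamma)$ norm is therefore at most $\sqrt d\,r_*2^{(1-q)d/2}=\zeta$.

So if $U_{l-1}\in\mathcal C_i$ with $i\ge j'$, then $U_l\circ E_l^{-1}\in\mathcal C_{i+1}$, and hence $U_l=(U_l\circ E_l^{-1})\circ E_l\in\mathcal C_{i+2}$. Induction on $l$ proves \eqref{eq:boot}.

Applying \eqref{eq:boot} $n'$ times shows that $T=P_{r_*}^q$ lies in $\mathcal C_j$ for some
\[
j\le1+(n'+1)\big(\lceil\log_2q\rceil+2^{d+1}\big).
\]
For fixed $d$ and $\alpha$, both $2^j$ and $1/h$ are bounded by a power of $\log L$. Thus $2^{-j}h\ge L^{-\delta}$, and $T$ is the sampler of an admissible model. By \eqref{eq:det},
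\[
\Wt(\hat p^{(h)},\gamma)\ge c_d\,r_*\ge\frac{c_d\,L^{(1-3\delta)d/2-\delta}}{M}\ge\frac{L^{d/2-\alpha}}M .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $g(x)=(x_1-x_*)_+\,e_1$, with $x_*\in\RR$ chosen so that $\|g\|_{L^2(\gamma)}=1/(L^2M)$. Set $T_I=\id+(Lh/2)\,g$ whenever $|I|=h$. The composition of $k$ such maps is $\id+((1+Lh/2)^k-1)\,g$.

The nonzero residuals in \eqref{eq:adm} have norm $(Lh/2)/(L^2M)$ at length $h$, and $(Lh+L^2h^2/4)/(L^2M)$ at length $2h$. So the model is admissible. Its sampler is the gradient of a convex function, and is therefore an optimal transport map. Hence
\[
W_2(\hat p^{(h)},\gamma)=\big((1+Lh/2)^{1/h}-1\big)\,\|g\|_{L^2(\gamma)} .\qedhere
\]
\end{proof}

\end{document}
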